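\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of the Equality of the Area and Potential Thresholds of Single-Layer Counter Braids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counter braids (CBs) are sparse-graph counters for measuring network flows. Rosnes and Graell i Amat showed that the area threshold of a single-layer CB equals its potential threshold. We give a short proof that uses only one-variable calculus. It covers every flow node degree $k\geq 2$ and every Poisson counter node degree distribution, provided that the area threshold is defined and lies in the parameter range, as the statement requires. We also determine when the area threshold is defined and show that it is unique. Finally, taking their formula for the extrinsic information transfer curve of the residual graph as given, we recover by a change of variables that its area vanishes exactly at the area threshold (for $k=2$, as a limit).
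\end{abstract}

\section{Introduction}

Lu \emph{et al.} introduced counter braids (CBs) as a way of storing the sizes of many network flows in little memory \cite{lu07,lu08}. The flows share counters according to a sparse graph, and their sizes are recovered by a belief propagation (BP) decoder. Rosnes later improved the decoding threshold by spatial coupling \cite{ros14}.

Rosnes and Graell i Amat \cite{ros15} compared the coupled threshold with two quantities attached to the uncoupled single-layer system. The \emph{area threshold} comes from the extended BP (EBP) extrinsic information transfer (EXIT) curve, as in the Maxwell construction of M\'easson \emph{et al.} \cite{mea08}. The \emph{potential threshold} is that of Yedla \emph{et al.} \cite{yed14}. Their main theorem \cite[Th.~1]{ros15} says that the two coincide. It is stated without proof in \cite{ros15} and proved in the journal version \cite{ros18}, which works in the framework of \cite{yed14}. In that framework, one reaches the Maxwell construction by following the minimum and the minimizers of the potential as the channel parameter varies, and relating them to the potential at fixed points and to the stability threshold \cite[Sec.~V]{yed14}.

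In this paper, we prove the theorem directly from the definitions, with the same implicit requirement that the area threshold exists and is a possible parameter value. The proof has two steps. First, the EBP EXIT curve turns at most once, because the density evolution (DE) map is a multiple of one function composed with itself. Second, dividing the potential by the EXIT function separates the channel parameter from the state. This leaves a single function of one variable, whose infimum is the potential threshold and whose derivative has the sign of the area under the curve. No minimizers have to be tracked, and no result of \cite{ros15,ros18,yed14} is used in the proof.

The link between the potential and the area under the EBP EXIT curve (the \emph{trial entropy}) is due to \cite{mea08,yed14}, and the shape of the curve is familiar from regular low-density parity-check codes. Our first step is an instance of the standard fact that increasing, geometrically concave functions are closed under composition; see \cite{nic00} for this notion. What we contribute is the short route through these ideas. Our comparison is with the general theory of \cite{yed14}; we have not compared individual steps with the proof in \cite{ros18}, and claim no priority for them.

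\section{Counter Braids}
\label{sec:cb}

A single-layer CB is a bipartite graph with $m_0$ flow nodes and $m_1$ counter nodes. Each flow node is joined at random to $k\geq2$ counters. Each counter stores the sum of the sizes of its flows and is assumed not to overflow. As the graph grows with $\gamma=km_0/m_1>0$ fixed, the counter degrees become Poisson, with generating function $\rho(z)=\mathrm{e}^{-\gamma(1-z)}$. The channel parameter $\epsilon$ is the probability that a flow exceeds the minimum size. As in \cite{yed14}, it ranges over an interval $\E=[0,\epsilon_{\max}]$. The natural choice is $\epsilon_{\max}=1$, but any $\epsilon_{\max}>0$ is allowed below.

The BP decoder alternates between upper and lower bounds on the flow sizes. Let
\begin{equation*}
T(x)=(1-\rho(1-x))^{k-1}=(1-\mathrm{e}^{-\gamma x})^{k-1}.
\end{equation*}
Two iterations of DE map the message error probability $x\in[0,1]$ to $f(g(x);\epsilon)$, where \cite{lu08,ros15}
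\begin{equation}\label{eq:fg}
f(y;\epsilon)=\epsilon y^{k-1},\qquad g(x)=1-\mathrm{e}^{-\gamma T(x)}.
\end{equation}
Both thresholds are defined in terms of (\ref{eq:fg}) alone. The function $g$ is smooth, $g(0)=0$, and $0<g<1$ and $g'>0$ on $(0,1]$. Moreover,
\begin{equation*}
g(x)^{k-1}=T(T(x)).
\end{equation*}

\section{Thresholds of Single-Layer Counter Braids}
\label{sec:thresholds}

\subsection{EBP EXIT Curve and Area Threshold}

The EBP EXIT curve consists of the points $(\epsilon(x),h(x))$, where
\begin{equation*}
\epsilon(x)=\frac{x}{g(x)^{k-1}}=\frac{x}{T(T(x))},\qquad h(x)=g(x)^k.
\end{equation*}
Thus $x>0$ is a fixed point of DE if and only if $\epsilon(x)=\epsilon$. As $x\downarrow0$, we have $T(T(x))\sim\gamma^{k(k-1)}x^{(k-1)^2}$. For $k=2$, the curve therefore has an endpoint at $x=0$, with $\epsilon(0)=\gamma^{-2}$. For $k\geq3$, $\epsilon(x)\to\infty$, and $x=0$ gives no point of the curve.

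Since $h(x)\epsilon'(x)=g(x)-(k-1)xg'(x)$, the area under the curve up to $x$ is finite and equals
\begin{equation}\label{eq:P}
\begin{split}
P(x)&\triangleq\int_0^x h(z)\diff\epsilon(z)\\
&=k\int_0^x g(z)\diff z-(k-1)xg(x).
\end{split}
\end{equation}

\begin{definition}[Area Threshold \cite{ros15}]\label{def:area}
Suppose that $(\epsilon(x^*),h(x^*))$ is a point of the curve satisfying
\begin{enumerate}
\item $\int_{x^*}^1h(x)\diff\epsilon(x)=\int_0^1h(x)\diff\epsilon(x)$, i.e., $P(x^*)=0$, and
\item $\epsilon(x)\neq\epsilon(x^*)$ for all $x\in(x^*,1]$.
\end{enumerate}
The area threshold is then $\bar\epsilon=\epsilon(x^*)$.
\end{definition}

The following lemma shows that the curve turns at most once.

\begin{lemma}\label{lem:s}
The function $s(x)=x\epsilon'(x)/\epsilon(x)$ is strictly increasing on $(0,1]$, and $s(0^+)=1-(k-1)^2$.
\end{lemma}
\begin{IEEEproof}
By the chain rule, $s(x)=1-\eta(x)\,\eta(T(x))$, where
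\begin{equation*}
\eta(x)=\frac{xT'(x)}{T(x)}=(k-1)\frac{\gamma x}{\mathrm{e}^{\gamma x}-1}.
\end{equation*}
Since $(\mathrm{e}^t-1)/t=1+t/2!+t^2/3!+\cdots$, the function $\eta$ is positive and strictly decreasing, with $\eta(0^+)=k-1$. The claims follow because $T$ is increasing and $T(0)=0$.
\end{IEEEproof}

\subsection{Potential Threshold and Its Equality With the Area Threshold}

\begin{definition}[Potential Threshold \cite{yed14,ros15}]
The potential of the system (\ref{eq:fg}) is
\begin{equation*}
U(x;\epsilon)=xg(x)-\int_0^xg(z)\diff z-\frac{\epsilon}{k}g(x)^k.
\end{equation*}
With $\bar x^*(\epsilon)$ the largest minimizer of $U(\cdot\,;\epsilon)$ on $[0,1]$, the potential threshold is
\begin{equation*}
\epsilon^*_{\rm p}=\sup\{\epsilon\in\E\;|\;\bar x^*(\epsilon)=0\}.
\end{equation*}
\end{definition}

We can now prove \cite[Th.~1]{ros15}. Since $\epsilon_{\rm p}^*\in\E$ by definition, the statement makes the role of $\E$ explicit.

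\begin{theorem}\label{th:main}
Let $k\geq2$ and $\gamma>0$, and let $x^*$ be any point as in Definition~\ref{def:area}. Then $\epsilon^*_{\rm p}=\min\{\bar\epsilon,\epsilon_{\max}\}$. In particular, $\epsilon^*_{\rm p}=\bar\epsilon$ whenever $\bar\epsilon\in\E$.
\end{theorem}
\begin{IEEEproof}
For $x\in(0,1]$, let $A(x)=\epsilon(x)-P(x)/h(x)$. From (\ref{eq:P}) and $\epsilon(x)h(x)=xg(x)$, and from $P'(x)=h(x)\epsilon'(x)$, respectively, we get
\begin{align}
kU(x;\epsilon)&=h(x)\,\bigl(A(x)-\epsilon\bigr),\label{eq:U}\\
A'(x)&=P(x)\,h'(x)/h(x)^2.\label{eq:A}
\end{align}
So $A'$ has the sign of $P$, while $P'$ has the sign of $s$. We claim that
\begin{equation}\label{eq:sign}
P<0\text{ on }(0,x^*),\qquad P>0\text{ on }(x^*,1],
\end{equation}
and that $A(x)\to\bar\epsilon$ as $x\to x^*$.

If $x^*>0$, then $P(0)=P(x^*)=0$, and Rolle's theorem gives a zero $\xi\in(0,x^*)$ of $s$. By Lemma~\ref{lem:s}, $P$ is strictly decreasing on $[0,\xi]$ and strictly increasing on $[\xi,1]$. This gives (\ref{eq:sign}), and $A(x^*)=\epsilon(x^*)=\bar\epsilon$.

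If $x^*=0$, then $k=2$, and $s>0$ by Lemma~\ref{lem:s}. Both $\epsilon(\cdot)$ and $h$ are then strictly increasing, so
\begin{equation}\label{eq:k2}
0<P(x)\leq h(x)\bigl(\epsilon(x)-\epsilon(0)\bigr),\qquad x\in(0,1].
\end{equation}
This again gives (\ref{eq:sign}), and $A(0^+)=\epsilon(0)=\bar\epsilon$.

By (\ref{eq:A}) and (\ref{eq:sign}), $A$ decreases up to $x^*$ and increases after it. Hence $\inf A=\bar\epsilon$. Now use (\ref{eq:U}) and $U(0;\epsilon)=0$. For $\epsilon<\bar\epsilon$, the potential is positive on $(0,1]$, so $\bar x^*(\epsilon)=0$. For $\epsilon>\bar\epsilon$, it takes a negative value, so $\bar x^*(\epsilon)>0$.
\end{IEEEproof}

\subsection{Existence and Uniqueness of the Area Threshold}

Theorem~\ref{th:main} does not depend on this subsection, which describes when Definition~\ref{def:area} applies.

\begin{proposition}
For $k=2$, the only point satisfying Definition~\ref{def:area} is $x^*=0$, and $\bar\epsilon=\gamma^{-2}$. For $k\geq3$, such a point exists if and only if $P(1)\geq0$, and it is then unique. If $P(1)<0$, then $\bar x^*(\epsilon)=0$ for all $\epsilon\in[0,1]$.
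\end{proposition}
\begin{IEEEproof}
The derivation of (\ref{eq:sign}) used only condition~1) of Definition~\ref{def:area}. So at most one point of the curve satisfies that condition. The derivation also showed that $s>0$ on $(x^*,1]$, so condition~2) is automatic.

For $k=2$, the point $x^*=0$ satisfies condition~1). For $k\geq3$, we have $s(0^+)<0$, so $P(x)<0$ for small $x>0$. If $P(1)\geq0$, then $P$ has a zero in $(0,1]$ by continuity. If $P(1)<0$, it has none by (\ref{eq:sign}). In that case $P<0$ on $(0,1]$, and (\ref{eq:A}) gives $A(x)\geq A(1)>\epsilon(1)>1$. The last claim follows from (\ref{eq:U}).
\end{IEEEproof}

\section{Residual EXIT Curve}

In their study of the Maxwell decoder, Rosnes and Graell i Amat associate the following EBP EXIT curve with the expected residual graph left by a peeling decoder \cite[Th.~2]{ros15}. Let $x$ be the largest fixed point of DE for the parameter $\epsilon$. If $x>0$, let $\tilde\rho(z;x)=1-g(x-zx)/g(x)$ and, for $z\in(0,1]$,
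\begin{align*}
\tilde\epsilon(z;x)&=z/(1-\tilde\rho(1-z;x))^{k-1},\\
\tilde h(z;x)&=(1-\tilde\rho(1-z;x))^k.
\end{align*}
We take these formulas as the definition of the residual curve and do not rederive them from the peeling process. Their statement about its area then has a short proof.

\begin{theorem}\label{th:res}
Suppose that $\bar\epsilon$ is defined and that the largest fixed point $x$ for the parameter $\epsilon$ is positive. Then
\begin{equation}\label{eq:res}
\int_0^1\tilde h(z;x)\diff\tilde\epsilon(z;x)=\frac{P(x)}{\epsilon(x)h(x)},
\end{equation}
and this area is zero if and only if $\epsilon=\bar\epsilon$.
\end{theorem}
\begin{IEEEproof}
Since $1-\tilde\rho(1-z;x)=g(zx)/g(x)$, we have $\tilde\epsilon(z;x)=\epsilon(zx)/\epsilon(x)$ and $\tilde h(z;x)=h(zx)/h(x)$. Substituting $t=zx$ gives (\ref{eq:res}). If the area is zero, then $x=x^*$ by (\ref{eq:sign}), so $\epsilon=\bar\epsilon$. Conversely, if $\epsilon=\bar\epsilon$, then $x^*$ is a fixed point, and it is the largest one by condition~2) of Definition~\ref{def:area}. Hence $P(x)=P(x^*)=0$.
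\end{IEEEproof}

For $k\geq3$, the fixed point at $\epsilon=\bar\epsilon$ is $x^*>0$, so Theorem~\ref{th:res} applies there. For $k=2$, it is $0$, and the formulas for the residual curve are undefined. In that case (\ref{eq:k2}) shows that the area (\ref{eq:res}) tends to zero as $x\downarrow0$, i.e., as $\epsilon\downarrow\bar\epsilon$.

\section{Discussion}

Some information on the shape of the curve, such as Lemma~\ref{lem:s}, is needed in any proof of Theorem~\ref{th:main}. Smoothness and monotonicity of $f$ and $g$, i.e., admissibility in the sense of \cite{yed14}, are not enough. To see this, take $k=2$ and replace $g$ by the inverse of
\begin{equation*}
x=y\,q(y),\qquad q(y)=\tfrac12(1+2y-6y^2+5y^3).
\end{equation*}
This is a smooth increasing bijection of $[0,1]$, since $\diff x/\diff y=\frac12+y(2y-1)(5y-2)>0$. In terms of $y=g(x)$,
\begin{equation*}
\epsilon(x)=q(y),\qquad P(x)=\tfrac16y^3(3y-1)(3y-2).
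\end{equation*}
As $q$ is strictly increasing on $[2/3,1]$, the point $y=2/3$ satisfies Definition~\ref{def:area}, with value $31/54$. However, (\ref{eq:U}) gives $\epsilon^*_{\rm p}\leq A(0^+)=1/2$.

Our results concern the two analytically defined thresholds. They do not settle the conjecture of \cite{ros15} that the common value is the Maxwell decoding threshold, for which it is shown in \cite{ros18} to be an upper bound.

\end{document}
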